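# Per-Context Planning Complexity of Linear Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based algorithms for linear contextual Markov decision processes (CMDPs) solve a new planning problem for every context, on a state space that may be infinite. We ask at how many states a new context has to be examined, in the two models of Deng et al. (2024) with dimension $d$, horizon $H$ and $K$ actions. When the features vary and the weights are shared, one set of $O(dH^4\epsilon^{-2}\log(2dH/\delta))$ states, drawn before any context is seen, gives an $\epsilon$-optimal policy for each context with probability $1-\delta$. This size is optimal up to the logarithm. A planner that can only simulate transitions needs a factor $\min\{d,\log K\}$ more states, up to that logarithm, but the factor disappears if sample contexts are available in advance. When the weights vary, no fixed set works, and we obtain the same leading-order count by reweighting transitions drawn from a designed mixture. In both models, the $d^2$ dependence of simulation-based planning becomes $d$, with no anchor assumption.

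## 1 Introduction

A reinforcement learning agent often faces a family of related environments. A recommender, for example, meets a different one for each user. Contextual MDPs (Hallak et al., 2015) index such a family by a context $w$. Deng et al. (2024) introduced two linear models for CMDPs with large state spaces.

- In **Model I**, the features depend on the context and the weights are shared.
- In **Model II**, the features are shared and the weights depend on the context.

They bound the number of episodes needed to learn each model. Both of their algorithms fit explicit weights and then compute an exactly optimal policy of the fitted model for the current context. This step integrates over all states, and it recurs for every context even after learning has ended. In Model I it needs a new user's features at every state, although the weights are the same for all users. This suggests the following question.

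*At how many states must a new context be examined in order to plan for it, and can the same states serve every context?*

The usual way to plan in a fitted linear model is to run a learning algorithm inside it. With the minimax-optimal learner of He et al. (2023), this examines $\widetilde O(d^2H^4/\epsilon^2)$ states to leading order, chosen anew for each context. We show that an explicit model permits more. Our contributions are as follows.

**One set of states for all contexts.** In Model I, $\widetilde O(dH^4/\epsilon^2)$ states suffice, drawn from a distribution that depends only on the weights. Every planner needs $\Omega(dH^4/\epsilon^2)$ states, and a fixed set can need a further factor $\log d$.

**Separation from simulation.** If the weights are available only through a simulator, $\Omega(d\min\{d,\log K\}H^4/\epsilon^2)$ states are necessary. Sample contexts can, however, replace explicit weights. A convex regression on them yields a fixed set of size $\widetilde O(dH^4/\epsilon^2)$.

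**A sampling design for varying weights.** In Model II, we choose a mixture of the context's own transitions by minimizing a log-determinant. Planning then takes $\widetilde O(dH^4/\epsilon^2+d^3H^2)$ states, which is optimal up to a logarithm for $\epsilon\lesssim H/d$.

## 2 Related Work

**Contextual MDPs.** The literature mainly counts episodes or oracle calls. Levy et al. (2026) obtain nearly minimax regret for tabular CMDPs, with backward passes over all states for each context. The closest question is that of Amani et al. (2022), who reduce the number of planning calls when only rewards vary. We count the states examined within a call, and let transitions vary.

**Planning in linear and low-rank MDPs.** Planning by simulation and regression is used from FLAMBE (Agarwal et al., 2020) to the recent preprint arXiv:2612.28975. With a generative model and discounting, the optimal dependence on dimension is $d^2$ (Weisz et al., 2022; Kitamura et al., 2023). Linear dependence is known when all features are convex combinations of $d$ anchors (Yang and Wang, 2019). Our hard instances adapt the hypercube construction of Zhou et al. (2021), and our value analysis uses the total-variance idea of Azar et al. (2013).

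**Randomized dynamic programming.** Our backup is Rust's (1997) random Bellman operator with a different sampling density; see also the stochastic mesh of Broadie and Glasserman (2004). Rust assumes bounded, Lipschitz transition densities, whereas we assume only low rank. He and Owen (2014) optimize importance-sampling mixtures for a given integrand. Our mixture must serve infinitely many integrands at once.

**Subspace embeddings.** Our density for Model I is due to Lewis (1978). It underlies near-linear embeddings of subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015) and label-efficient $\ell_1$ regression (Chen and Dereziński, 2021). Lemma 2 adapts the projection argument in Cohen and Peng. The optimal horizon dependence requires a variance-sensitive version whose sampling density does not depend on the integrand, which is Lemma 3.

## 3 Preliminaries and Problem Formulation

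**Notation.** Let $[n]=\{1,\dots,n\}$. For a density $P$, write $Pg=\int Pg$, and let $\mathrm{Var}_P(g)$ be the corresponding variance. Vector norms are Euclidean, and $c,C$ denote universal constants. Throughout, $0<\epsilon\le H$, $0<\delta<1$, $B=3H$ and $\Lambda=\log(2dH/\delta)$.

### 3.1 Contextual MDPs

A context $w$ specifies transition densities $P_h(\cdot|s,a,w)$ and rewards $r_h(s,a,w)\ge0$, for $h\in[H]$ and $K$ actions $a$. All functions are measurable. Suppressing $w$, set $V^\pi_{H+1}=0$ and

$$Q_h^\pi=\min\{B,\ r_h+P_hV^\pi_{h+1}\},\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a). \tag{1}$$

For rewards in $[0,1]$, these are the ordinary value functions. With bonuses included in $r$, they are the objectives maximized in Algorithms 1 and 2 of Deng et al. (2024). A policy $\hat\pi$ is *$\epsilon$-optimal* if $V_1^{\hat\pi}(s)\ge V_1^\pi(s)-\epsilon$ for all $\pi$ and $s$. Our lower bounds use only one initial state and linear rewards in $[0,1]$.

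### 3.2 Two Linear Models and Their Planning Cost

A planner learns about a new context only through queries. Its *cost* is the largest number of queries it makes. Computation that does not involve the new context is free, and the returned policy may read the features and rewards of its current state.

**Definition 1 (Model I).** Here $P_h(s'|s,a,w)=\langle\phi_h(s,a,w),\mu_h(s')\rangle$. Unless stated otherwise, the planner knows $\mu$. A query at $(h,s)$ returns $\phi_h(s,a,w)$ and $r_h(s,a,w)$ for all $a$.

**Definition 2 (Model II).** Here $P_h(s'|s,a,w)=\langle\phi_h(s,a),\mu_h(s',w)\rangle$, and the planner knows $\phi$. A query either names a state $x$ or draws it from a chosen $P_h(\cdot|s,a,w)$. It returns $x$, $\mu_h(x,w)$ and $r_{h+1}(x,\cdot,w)$.

Let $\Phi_h$ be the set of all feature vectors at step $h$. We assume that it is known and compact. When the step and context are fixed, we write $P_\phi=\langle\phi,\mu\rangle$, which is a probability density for every $\phi\in\Phi_h$.

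We restrict to the span of $\Phi_h$, which can only lower $d$. By the theorem of Kiefer and Wolfowitz (1960), there are then coordinates and a finitely supported distribution $\rho$ on $\Phi_h$ such that

$$\mathbb E_\rho[\phi\phi^\top]=I,\qquad \|\phi\|^2\le d\quad\text{for all }\phi\in\Phi_h. \tag{2}$$

Put $\nu_0=\mathbb E_\rho P_\phi$. Since $P_\phi\ge0$, we have $\|\mu(x)\|^2=\mathbb E_\rho P_\phi(x)^2\le\sqrt d\,\|\mu(x)\|\,\nu_0(x)$. Hence

$$\|\mu(x)\|\le\sqrt d\,\nu_0(x). \tag{3}$$

## 4 Model I: Varying Representation

**Technical challenge.** By (2) and (3), importance sampling from $\nu_0$ inflates variances by at most $d$. A union bound over feature vectors loses a second factor $d$. We must avoid this loss and keep the error sensitive to the variance of the value function. The states must also be chosen before that function is known.

### 4.1 Algorithm

**Choice of states.** Given weights $\mu$, pass to a basis so that its coordinates are linearly independent in $L_1$. Let $A$ maximize $|\det A|$ subject to $\int\|A\mu\|\le1$. The *Lewis density* of $\mu$ is $\nu(x)=\|A\mu(x)\|$.

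**Backup.** A *weighted set* is a list $\mathcal C=(x_i,u_i)_{i\le n}$ of states and vectors in $\mathbb R^d$. It defines

$$\widehat P_\phi V=\operatorname{clip}_{[0,B]}\frac{\langle\phi,\sum_i u_iV(x_i)\rangle}{\langle\phi,\sum_i u_i\rangle}, \tag{4}$$

with value zero if the denominator is not positive.

**Planning.** Given sets $\mathcal C_1,\dots,\mathcal C_{H-1}$, put $\widehat V_{H+1}=0$ and $\widehat Q_H=\min\{B,r_H\}$. For $h<H$, use $\mathcal C_h$ and the feature vector $\phi$ of $(s,a)$ to define

$$\widehat Q_h(s,a)=\min\{B,\ r_h(s,a)+\widehat P_\phi\widehat V_{h+1}\}. \tag{5}$$

Here $\widehat V_h=\max_a\widehat Q_h$, and $\hat\pi$ is the greedy policy. The policy is stored as two vectors per step.

> **Algorithm 1: Planning with varying representation**
>
> 1. Before seeing any context, for each $h<H$, draw $n$ independent states $x_i$ from the Lewis density $\nu$ of $\mu_h$. Form $\mathcal C_h$ with $u_i=\mu_h(x_i)/\nu(x_i)$.
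> 2. Given a context, query $(h+1,x_i)$ for every state of every $\mathcal C_h$.
> 3. Compute (5) backward and return $\hat\pi$.

### 4.2 Theoretical Analysis

The proofs of the three theorems below are in Appendices A, B and C.

**Theorem 1.** *Let $n=\lceil CdH^3\Lambda/\epsilon^2\rceil$. For every instance of Model I and every fixed context, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its cost is $O(dH^4\Lambda/\epsilon^2)$.*

Compared with planning by simulation, this has three advantages. **(i)** The cost is linear in $d$ for any number of actions, without anchors. **(ii)** All queries form one batch, which is the same for every context. **(iii)** By a union bound, one set serves $J$ given contexts simultaneously if $\Lambda$ is increased by $\log J$.

The lower bounds assume

$$d\ge9,\qquad H\ge8,\qquad K\ge2,\qquad \epsilon\le H/400. \tag{6}$$

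**Theorem 2.** *Under (6), consider a planner for Model I that returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance. The following hold even if the context is drawn from a known distribution.*

*(a) Its cost is at least $c\,dH^4/\epsilon^2$.*

*(b) If $K\ge d-1$ and the queried states are chosen independently of the context, its cost is at least $c\,d\log d\cdot H^4/\epsilon^2$.*

For constant $\delta$, $K\ge d-1$ and $H\le d^{O(1)}$, the set in Theorem 1 thus has optimal size up to a constant.

Next suppose that $\mu$ is unknown. The planner instead has a *simulator*, which takes $\phi\in\Phi_h$ and returns a state drawn from $P_\phi$. Simulator calls do not involve the context and are free. We require only that their number have a bound independent of the size of the state space.

**Theorem 3.** *Consider Model I with a simulator in place of $\mu$.*

*(a) Under (6), a planner that returns an $\epsilon$-optimal policy with probability at least $3/4$ for every instance and context has cost at least $c\,d\min\{d,\log K\}H^4/\epsilon^2$.*

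*(b) Suppose that independent contexts from a distribution $q$ can be queried in advance. Using $\mathrm{poly}(d,H,1/\epsilon,1/\delta)$ simulator calls and such queries, one can construct weighted sets of total size $O(dH^4\Lambda/\epsilon^2)$ with the following property. With probability at least $1-\delta$ over the construction and a fresh $w\sim q$, the policy given by (5) is $\epsilon$-optimal.*

The gap between the two parts is a factor $d$, up to a logarithm, for exponentially large action sets such as slates.

## 5 Model II: Varying Linear Weights

**Technical challenge.** No fixed set can work in Model II. Take $H=2$, with $S$ rewarding and $S$ unrewarding states. Let a random one of two actions lead to a random rewarding state, and the other to a random unrewarding state. A planner that names $o(S)$ states will almost certainly miss both. States must therefore be drawn from the context's transitions, and the Lewis density need not be a mixture of these.

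### 5.1 Algorithm

Fix a step $h<H$ and let $V=\widehat V_{h+1}$. For $\chi$ in the convex hull $\operatorname{conv}\Phi_h$, define

$$u=\frac{\mu}{\nu_0},\qquad z=\Big(u,\ \frac VBu\Big)\in\mathbb R^{2d},\qquad p_\chi=\frac{1+\langle\chi,u\rangle}2,\qquad \lambda=\frac1{dH}.$$

The density $\nu_\chi=p_\chi\nu_0$ is a mixture of transitions, so one query samples from it.

**Design of the mixture.** Let $\widehat{\mathbb E}$ be the average over a pilot sample from $\nu_0$, and choose

$$\hat\chi\in\arg\min_{\chi\in\operatorname{conv}\Phi_h}\log\det\widehat G_\chi,\qquad \widehat G_\chi=\widehat{\mathbb E}\big[zz^\top/p_\chi\big]+\lambda I. \tag{7}$$

Including $Vu$ in $z$ makes the resulting error sensitive to the variance of $V$.

> **Algorithm 2: Planning with varying linear weights**
>
> For $h=H-1,\dots,1$:
>
> 1. Draw $n_0$ pilot states from $\nu_0$ and solve (7).
> 2. Draw $n$ fresh states $x_i$ from $\nu_{\hat\chi}$. Form $\mathcal C_h$ with $u_i=u(x_i)/p_{\hat\chi}(x_i)$.
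> 3. Define $\widehat Q_h$ by (5).
>
> Return $\hat\pi$.

### 5.2 Theoretical Analysis

**Theorem 4.** *Let $n_0=\lceil Cd^3H\Lambda\rceil$ and $n=\lceil C(dH^3/\epsilon^2+d^2H)\Lambda\rceil$.*

*(a) For every instance of Model II and every context, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its cost is $O\big((dH^4/\epsilon^2+d^3H^2)\Lambda\big)$.*

*(b) Under (6), every planner with success probability at least $3/4$ has cost at least $c\,dH^4/\epsilon^2$. If queries do not return $\mu_h(x,w)$, the cost is at least $c\,d\min\{d,\log K\}H^4/\epsilon^2$.*

The proof is in Appendix D. Algorithm 2 uses $\mu(x)$ only through $u(x)$, which is unchanged when $\mu(x)$ is multiplied by a positive scalar. Part (a) is therefore also a sample complexity bound for a single linear MDP with a generative model. It applies when $P(x|s,a)=\langle\phi(s,a),m(x)\rangle\,b(x)$, with $m$ known and the scalar function $b\ge0$ arbitrary and unknown.

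## 6 Conclusion

Planning for one context costs $\widetilde\Theta(dH^4/\epsilon^2)$ states in Model I, and the same in Model II at high accuracy. Sharing the weights allows these states to be fixed in advance. We have not shown that the term $d^3H^2$ in Model II is necessary. Our bounds count states, and do not include the time needed to compute the sampling distributions or to maximize over actions.

## References

- Agarwal, Kakade, Krishnamurthy and Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Amani, Yang and Cheng (2022). Provably efficient lifelong reinforcement learning with linear function approximation. arXiv:2206.00270.
- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Broadie and Glasserman (2004). A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance*.
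- Chen and Dereziński (2021). Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*.
- Cohen and Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Deng, Cheng, Zou and Liang (2024). Sample complexity characterization for linear contextual MDPs. arXiv:2402.02700.
- Hallak, Di Castro and Mannor (2015). Contextual Markov decision processes. arXiv:1502.02259.
- He and Owen (2014). Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.
- He, Zhao, Zhou and Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. *ICML*.
- Levy, Rosenberg, Cohen and Mansour (2026). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
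- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- *Near-optimal PAC learning for low-rank MDPs* (2026). arXiv:2612.28975.
- Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
- Talagrand (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Weisz, György, Kozuno and Szepesvári (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.
- Yang and Wang (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Zhou, Gu and Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

# Appendix

**Notation.** Put $\kappa=\epsilon/(120H^2)$. For $V$ with values in $[0,B]$, let $\mathcal G(V)$ consist of the constant function $\sqrt H$ and the functions $V-j$, $j=0,\dots,B$. A weighted set is *accurate for $V$* if

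$$\Big|\frac1n\sum_i\langle\phi,u_i\rangle g(x_i)-P_\phi g\Big|\le\kappa\,(H+P_\phi g^2)\quad\text{for all }\phi\in\Phi_h,\ g\in\mathcal G(V). \tag{8}$$

The standard inequalities that we use are stated in Appendix E.

## A Proof of Theorem 1

### A.1 Supporting Lemmas

**Lemma 1.** *If $\mathcal C_h$ is accurate for $\widehat V_{h+1}$ for every $h<H$, then $\hat\pi$ is $\epsilon$-optimal.*

*Proof.* Fix $h<H$ and $\phi$. Write $V=\widehat V_{h+1}$, $f_i=\langle\phi,u_i\rangle$, $m=P_\phi V$ and $\sigma^2=\mathrm{Var}_{P_\phi}(V)$. Taking $g=\sqrt H$ in (8) gives $|\frac1n\sum_i f_i-1|\le2\kappa\sqrt H\le\frac14$. Taking also $g=V-j$ with $|j-m|\le\frac12$ gives

$$\Big|\frac1n\sum_if_i\,(V(x_i)-m)\Big|\le\kappa\big(H+\sigma^2+\tfrac14\big)+\kappa\sqrt H\le\tfrac94\kappa(H+\sigma^2).$$

Divide by $\frac1n\sum_i f_i\ge\frac34$. Clipping cannot increase the error, so at every $(s,a)$,

$$|\widehat P_\phi\widehat V_{h+1}-P_h\widehat V_{h+1}|\le e_h:=3\kappa\big(H+\mathrm{Var}_{P_h}(\widehat V_{h+1})\big).$$

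This also holds at $h=H$, where both terms on the left are zero.

For a policy $\pi$, let $W_h^\pi(s)=\mathbb E^\pi[\sum_{k\ge h}e_k\mid s_h=s]\ge0$. The map $\min\{B,\cdot\}$ is monotone and 1-Lipschitz. Backward induction therefore gives

$$V_h^\pi-\widehat V_h\le W_h^\pi,\qquad \widehat V_h-V_h^{\hat\pi}\le W_h^{\hat\pi}.$$

It remains to show that $W_1^\pi\le\epsilon/2$ for every $\pi$. Put $D_h=B-\widehat V_h\in[0,B]$. Rewards are nonnegative, so $\widehat V_h(s)\ge\widehat P_\phi\widehat V_{h+1}$ for every action at $s$. Hence $D_h\le P_hD_{h+1}+e_h$, and

$$\mathrm{Var}_{P_h}(\widehat V_{h+1})=P_hD_{h+1}^2-(P_hD_{h+1})^2\le P_hD_{h+1}^2-D_h^2+2Be_h.$$

Summing along $\pi$ and telescoping gives $W_1^\pi\le3\kappa(H^2+B^2+2BW_1^\pi)$. Since $6\kappa B\le\frac12$, we obtain $W_1^\pi\le60\kappa H^2=\epsilon/2$. ∎

**Lemma 2.** *Let $\nu$ be a probability distribution, let $y$ take values in $\mathbb R^D$, and let $|b|\le1$. Suppose that $\lambda\ge0$, that $G=\mathbb E_\nu[yy^\top]+\lambda I$ is invertible, and that $\ell:=y^\top G^{-1}y\le L$. Put $\iota=2\log(2D/\delta)$ and draw $n\ge L\iota$ independent states from $\nu$. With probability at least $1-\delta$, for all $\xi\in\mathbb R^D$,*

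$$\Big|\frac1n\sum_ib(x_i)\langle\xi,y(x_i)\rangle-\mathbb E_\nu[b\langle\xi,y\rangle]\Big|\le4\sqrt{\frac\iota n}\Big(\mathbb E_\nu\big[|\langle\xi,y\rangle|\sqrt\ell\big]+\sqrt{\lambda D}\,\|\xi\|\Big).$$

*Proof.* Put $\tilde y=G^{-1/2}y$, $\tilde\xi=G^{1/2}\xi$ and $Z=\frac1n\sum_ib(x_i)\tilde y(x_i)-\mathbb E_\nu[b\tilde y]$. The left side is $|\langle\tilde\xi,Z\rangle|$.

Let $a_1,\dots,a_D$ be the columns of $\sqrt\lambda\,G^{-1/2}$, so that $\|a_j\|\le1$. Define a measure $\Gamma$ on the unit sphere as follows. Take the image of $\ell\,d\nu$ under $\tilde y/\|\tilde y\|$, and add mass $\|a_j\|^2$ at $a_j/\|a_j\|$ for each nonzero $a_j$. Then $\int vv^\top d\Gamma=I$, so $\Gamma$ has total mass $D$. Moreover,

$$N(\xi):=\int|\langle\tilde\xi,v\rangle|\,d\Gamma\le\mathbb E_\nu\big[|\langle\xi,y\rangle|\sqrt\ell\big]+\sqrt\lambda\sum_j|\xi_j|.$$

Since $\|\tilde\xi\|^2=\int\langle\tilde\xi,v\rangle^2d\Gamma\le\|\tilde\xi\|N(\xi)$, we also have $\|\tilde\xi\|\le N(\xi)$.

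For a fixed unit vector $v$, the variable $b\langle v,\tilde y\rangle$ has second moment at most one and magnitude at most $\sqrt L$. With $\beta=3\sqrt{\iota/n}$, Bernstein's inequality gives $\Pr(|\langle v,Z\rangle|>\beta)\le2e^{-\iota}$. By Cauchy–Schwarz,

$$\mathbb E\big(|\langle v,Z\rangle|-\beta\big)_+\le\sqrt{2e^{-\iota}/n}\le\frac{\delta}{D\sqrt n}.$$

By Fubini's theorem and Markov's inequality, $R:=\int(|\langle v,Z\rangle|-\beta)_+\,d\Gamma$ is at most $n^{-1/2}$ with probability at least $1-\delta$. This event does not involve $\xi$. On it,

$$|\langle\tilde\xi,Z\rangle|=\Big|\int\langle\tilde\xi,v\rangle\langle v,Z\rangle\,d\Gamma\Big|\le\beta N(\xi)+\|\tilde\xi\|R\le4\sqrt{\iota/n}\,N(\xi).\qquad∎$$

**Lemma 3.** *Let $\mu$ be integrable with values in $\mathbb R^d$, let $\nu$ be its Lewis density, and put $u=\mu/\nu$. Fix $g$ with $|g|\le B$. Put $\iota=2\log(2d/\delta)$ and draw $n\ge10dH\iota$ independent states from $\nu$. With probability at least $1-\delta$, for all $\phi\in\mathbb R^d$,*

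$$\Big|\frac1n\sum_i\langle\phi,u(x_i)\rangle g(x_i)-\int\langle\phi,\mu\rangle g\Big|\le4\sqrt{\frac{d\iota}{Hn}}\int|\langle\phi,\mu\rangle|\,(H+g^2).$$

*Proof.* We may assume that the coordinates of $\mu$ are linearly independent. We first recall Lewis's argument. The map $A\mapsto\int\|A\mu\|$ is a norm, so the maximizer $A$ exists, is invertible, and satisfies $\int\|A\mu\|=1$. It also maximizes $\log|\det A|-d\log\int\|A\mu\|$. Differentiating along $(I+sE)A$, for an arbitrary matrix $E$, gives $A\Sigma A^\top=I/d$, where $\Sigma=\mathbb E_\nu[uu^\top]$. Thus $u^\top\Sigma^{-1}u=d\|Au\|^2=d$.

Put $t=H+g^2$. Apply Lemma 2 with $y=\sqrt t\,u$, $b=g/\sqrt t$ and $\lambda=0$. We have $G\succeq H\Sigma$, so $\ell\le td/H\le10dH$. Consequently

$$\mathbb E_\nu\big[|\langle\phi,y\rangle|\sqrt\ell\big]\le\sqrt{d/H}\int|\langle\phi,\mu\rangle|\,t.\qquad∎$$

### A.2 Proof of Theorem 1

For a fixed context, the function $\widehat V_{h+1}$ depends only on $\mathcal C_{h+1},\dots,\mathcal C_{H-1}$. It is therefore independent of $\mathcal C_h$. Condition on it, and apply Lemma 3 to each of the $3H+2$ functions in $\mathcal G(\widehat V_{h+1})$, with failure probability $\delta/(H(3H+2))$.

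Then $\iota=O(\Lambda)$, and (8) holds once $n\ge16d\iota/(H\kappa^2)$. This threshold is $O(dH^3\Lambda/\epsilon^2)$ and exceeds $10dH\iota$. A union bound over $h$ and Lemma 1 finish the proof. ∎

## B Proof of Theorem 2

### B.1 The Hard Instances

Set

$$k_2=\min\Big\{\lfloor\log_2K\rfloor,\Big\lfloor\frac{d-1}2\Big\rfloor\Big\},\quad k_1=\Big\lfloor\frac{d-1}{2k_2}\Big\rfloor,\quad T=\Big\lfloor\frac H8\Big\rfloor,\quad\Delta=\frac{200\epsilon}H.$$

Then $k_1k_2\ge(d-1)/4$, $T\ge H/16$ and $\Delta\le\frac12$. Actions are vectors $a\in\{\pm1\}^{k_2}$, duplicated if necessary.

There are $T$ stages. Stage $j$ has $k_1$ *decision states* at step $2j$, and *lottery states* at step $2j+1$. Its lottery states are partitioned into types $(i,l,\sigma)\in[k_1]\times[k_2]\times\{\pm1\}$, each of size $S$. A context assigns one bit to each lottery state. The dynamics are as follows.

- The initial state moves to a uniform decision state of stage 1.
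- At decision state $i$, action $a$ selects $l$ uniformly and moves to a uniform state of type $(i,l,a_l)$.
- A lottery state with bit 1 moves to an absorbing goal.
- A lottery state with bit 0 moves to a uniform decision state of the next stage. After stage $T$, it moves to a second absorbing state instead.

The goal pays one at every step $h>H/2$, and all other rewards are zero. States that cannot occur at a given step move to the goal.

This is an instance of Model I. At decision steps, the coordinates of $\mu_h$ are the uniform distributions on the types and the point mass at the goal. At other steps two coordinates suffice. All features are probability vectors, so the normalizations of Deng et al. (2024) hold. A query reveals at most one bit of the context.

To draw a context, first draw independent uniform signs $\theta_{j,i,l}$. Then give each stage-$j$ state of type $(i,l,\sigma)$ an independent bit with mean $(1+\Delta\sigma\theta_{j,i,l})/H$.

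We regard the coordinate $a_l$ of a policy's action at decision state $i$ of stage $j$ as a guess of $\theta_{j,i,l}$. Let $\mathrm{err}$ be the fraction of wrong guesses, averaged over the policy's own randomization.

**Lemma 4.** *For all sufficiently large $S$, a planner with $\mathbb E[\mathrm{err}]\ge0.44$ fails to be $\epsilon$-optimal with probability greater than $1/4$.*

*Proof.* First replace the bit frequency in each type by its mean. Let $\omega_j$ be the policy's probability of reaching the goal from stage $j$, given that it enters that stage. The best possible value of $\omega_j$ is $\omega^*=(1+\Delta)/H$.

Since $2T+2\le H/2$, the policy has value $\lceil H/2\rceil\big(1-\prod_j(1-\omega_j)\big)$. Also $(1-\omega^*)^T\ge13/16$ and $\sum_j(\omega^*-\omega_j)\ge(\Delta T/H)\,\mathrm{err}$. Its suboptimality is therefore at least

$$\frac H2\cdot\frac{13}{16}\cdot\frac{\Delta T}H\,\mathrm{err}\ \ge\ 5\epsilon\cdot\mathrm{err}.$$

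If $\mathbb E[\mathrm{err}]\ge0.44$, then $\Pr(\mathrm{err}\ge\frac14)\ge19/75>\frac14$, and on this event the suboptimality is at least $5\epsilon/4$. As $S\to\infty$, the bit frequencies converge in probability to their means. The values then converge uniformly over policies, which proves the claim. ∎

For $p,p'\in[\frac1{2H},\frac3{2H}]$, we will use

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le3H(p-p')^2. \tag{9}$$

### B.2 Proof of Theorem 2

Let $M$ be the planner's cost. We may assume that it never repeats a query.

**(a)** The law of a queried bit depends on one sign, and flipping that sign changes its mean by $2\Delta/H$. By (9) and the chain rule, the average divergence in Assouad's inequality satisfies

$$\overline{\mathrm{KL}}\le\frac{12\Delta^2M}{HTk_1k_2}.$$

If this is at most $1/50$, then $\mathbb E[\mathrm{err}]\ge0.45$ and Lemma 4 applies. Hence $M\ge HTk_1k_2/(600\Delta^2)\ge c\,dH^4/\epsilon^2$.

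**(b)** Modify each stage to have one decision state and $k=d-1$ types. Action $\sigma\in[k]$ leads to a uniform state of type $\sigma$. Draw $\theta_j$ uniformly from $[k]$, and give type $\sigma$ the bit mean $(1+\Delta\mathbf 1\{\sigma=\theta_j\})/H$. Lemma 4 holds with the same proof, where $\mathrm{err}$ is now the fraction of stages with a wrong action.

Condition on the queried set, and let it contain $M_j$ lottery states of stage $j$. Compare the law of their bits with the law in which all means are $1/H$. By (9), the divergence averaged over $\theta_j$ is at most $3\Delta^2M_j/(Hk)$. Other stages carry no information on $\theta_j$. Since $k\ge8$, Fano's inequality gives

$$\mathbb E[\mathrm{err}]\ge\frac23-\frac{3\Delta^2M}{HTk\log k}.$$

Lemma 4 now forces $M\ge c\,HTk\log k/\Delta^2$, as claimed. ∎

## C Proof of Theorem 3

**(a)** Use the instances of Section B.1, with the partition into types drawn uniformly at random. The feature map does not depend on this partition. Suppose that the planner makes at most $M$ queries and $M'$ simulator calls.

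Consider an idealized experiment. A simulator call for decision state $i$ and action $a$ returns a uniformly random lottery state that has not yet been returned or queried. Its hidden type is uniform on $\{(i,l,a_l):l\in[k_2]\}$. A state that is queried without having been returned receives a uniform type.

Condition on the types of all states touched so far. The next interaction in the real experiment and in the idealized one can then be coupled to agree, except with probability $O((M+M')/S)$. Thus the two experiments are at total variation distance $o(1)$ as $S\to\infty$.

In the idealized experiment, a state returned for $(i,a)$ at stage $j$ has an independent bit with mean

$$\frac1H\Big(1+\frac\Delta{k_2}\sum_la_l\theta_{j,i,l}\Big).$$

Every other queried bit has mean $1/H$. A query therefore involves at most $k_2$ signs, and flipping one of them changes its mean by $2\Delta/(Hk_2)$. By (9),

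$$\overline{\mathrm{KL}}\le\frac{12\Delta^2M}{HTk_1k_2^2}.$$

If this is at most $1/50$, then $\mathbb E[\mathrm{err}]\ge0.45-o(1)$ in the real experiment. By Lemma 4, the planner then fails with probability greater than $1/4$ for some partition and context. Hence $M\ge HTk_1k_2^2/(600\Delta^2)$, which is the stated bound.

**(b)** We fit surrogate weights that give nonnegative transitions, and then apply Lemma 3 to them. The sets are built backward in $h$, with fresh data at each step. Condition on the later sets, so that $V_w=\widehat V_{h+1}(\cdot,w)$ is a fixed function for each $w$. Put $v_w=(1,V_w/B,V_w^2/B^2)\in[0,1]^3$.

*Construction.* Draw $N$ independent pairs with $\phi_i\sim\rho$ and $x_i\sim P_{\phi_i}$. Define

$$U=\{u:\ \|u\|\le\sqrt d,\ \langle\phi,u\rangle\ge0\text{ for all }\phi\in\Phi_h\},$$

$$F_w(u_1,\dots,u_N)=\Big\|\frac1N\sum_i(u_i-\phi_i)\,v_w(x_i)^\top\Big\|_F^2.$$

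Let $F=\mathbb E_{w\sim q}F_w$, and let $\widehat F$ be the average of $F_w$ over $N^2$ sample contexts. Let $\hat u$ minimize the convex function $\widehat F$ over $U^N$. The surrogate $\tilde\mu$ puts weight $\hat u_i/N$ at $x_i$. Form $\mathcal C_h$ by applying step 1 of Algorithm 1 to $\tilde\mu$, choosing it arbitrarily if $\tilde\mu=0$.

*Quality of the surrogate.* By Bayes' rule and (2), $u_i^*:=\mu(x_i)/\nu_0(x_i)$ equals $\mathbb E[\phi_i\mid x_i]$. By (3), it lies in $U$. The summands in $F_w(u^*)$ are thus independent and centered, which gives $\mathbb EF(u^*)\le3d/N$.

Expanding the square gives

$$F_w(u)=\frac1{N^2}\sum_{i,i'}\langle u_i-\phi_i,\,u_{i'}-\phi_{i'}\rangle\,\langle v_w(x_i),v_w(x_{i'})\rangle.$$

The first factor has magnitude at most $4d$. The second lies in $[1,3]$ and does not involve $u$. Hence $\mathbb E\sup_{u\in U^N}|\widehat F-F|\le4d/N$, and so $\mathbb EF(\hat u)\le11d/N$.

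The average $\frac1N\sum_i\phi_iv_w(x_i)^\top$ is unbiased for $\int\mu\,v_w^\top$, with mean squared error at most $3d/N$. For a fresh context, it follows that

$$\mathbb E\Big\|\int\tilde\mu\,v_w^\top-\int\mu\,v_w^\top\Big\|_F^2\le\frac{28d}N.$$

Write $\widetilde P_\phi=\langle\phi,\tilde\mu\rangle\ge0$ and take $N=\lceil Cd^2H/(\kappa^2\delta)\rceil$. By Markov's inequality and (2), the following holds with probability at least $1-\delta/(2H)$: for every $\phi\in\Phi_h$, each coordinate of $\widetilde P_\phi v_w-P_\phi v_w$ has magnitude at most $\kappa/37$. On this event, every $g\in\mathcal G(V_w)$ satisfies

$$|\widetilde P_\phi g-P_\phi g|\le\frac{\kappa H}3,\qquad \widetilde P_\phi(H+g^2)\le H+P_\phi g^2+\kappa H^2\le2(H+P_\phi g^2).$$

*Subsampling.* Condition on $\tilde\mu$ and the fresh context, and apply Lemma 3 with $n=O(dH^3\Lambda/\epsilon^2)$. With probability at least $1-\delta/(2H)$, the set $\mathcal C_h$ estimates each $\widetilde P_\phi g$ to within $\frac\kappa3\widetilde P_\phi(H+g^2)$. Together with the last display, this gives (8). A union bound over $h$ and Lemma 1 finish the proof. ∎

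## D Proof of Theorem 4

### D.1 Supporting Lemma

In the notation of Section 5.1, let

$$G_\chi=\mathbb E_{\nu_0}[zz^\top/p_\chi]+\lambda I,\qquad \ell_\chi=z^\top G_\chi^{-1}z/p_\chi^2.$$

Define $\hat\ell_\chi$ in the same way from $\widehat G_\chi$. By (2) and (3), we have $\|z\|^2\le2d$, $\frac12\le p_\chi\le d$ and $\ell_\chi\le8d^2H$.

**Lemma 5.** *With probability at least $1-\delta/(2H)$ over the pilot sample, $P_\phi\ell_{\hat\chi}\le2080\,d$ for every $\phi\in\Phi_h$.*

*Proof.* For $\phi\in\operatorname{conv}\Phi_h$, the derivative of the objective (7) at $\hat\chi$ in the direction $\phi-\hat\chi$ is $-\widehat{\mathbb E}[(p_\phi-p_{\hat\chi})\hat\ell_{\hat\chi}]$. It is nonnegative, so

$$\widehat{\mathbb E}[p_\phi\hat\ell_{\hat\chi}]\le\widehat{\mathbb E}[p_{\hat\chi}\hat\ell_{\hat\chi}]=\operatorname{tr}\big(I-\lambda\widehat G_{\hat\chi}^{-1}\big)\le2d. \tag{10}$$

Take a net $\mathcal N\subset\operatorname{conv}\Phi_h$ of radius $1/(2\sqrt d)$ and size at most $(1+4d)^d$. Moving $\chi$ to its nearest net point changes $p_\chi$ by at most $\frac14$, and hence by a factor of at most 2. It changes $G_\chi$ and $\widehat G_\chi$ by a factor of at most 2 in the semidefinite order. It therefore changes $\ell_\chi$ and $\hat\ell_\chi$ by a factor of at most 8.

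We claim that, with the stated probability, all $\chi',\phi'\in\mathcal N$ satisfy

$$\widehat G_{\chi'}\preceq2G_{\chi'},\qquad \mathbb E_{\nu_0}[p_{\phi'}\ell_{\chi'}]\le2\,\widehat{\mathbb E}[p_{\phi'}\ell_{\chi'}]+d. \tag{11}$$

For the first inequality, the matrices $G_{\chi'}^{-1/2}(zz^\top/p_{\chi'}+\lambda I)G_{\chi'}^{-1/2}$ have mean $I$ and norm at most $5d^2H$. By the matrix Chernoff bound, it fails with probability at most $2d\,(e/4)^{n_0/(5d^2H)}$.

The second inequality is trivial if its left side is at most $d$. Otherwise, since $0\le p_{\phi'}\ell_{\chi'}\le8d^3H$, it fails with probability at most $\exp(-n_0/(64d^2H))$. A union bound proves the claim for $n_0\ge Cd^3H\Lambda$.

Now let $\chi'$ and $\phi'$ be the net points nearest to $\hat\chi$ and $\phi$. By (11), $\ell_{\chi'}\le2\hat\ell_{\chi'}\le16\hat\ell_{\hat\chi}$. Using $P_\phi\le2p_\phi\nu_0$, then (11), and then (10), we get

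$$P_\phi\ell_{\hat\chi}\le32\,\mathbb E_{\nu_0}[p_{\phi'}\ell_{\chi'}]\le32\big(32\,\widehat{\mathbb E}[p_{\phi'}\hat\ell_{\hat\chi}]+d\big)\le2080\,d.\qquad∎$$

### D.2 Proof of Theorem 4

**(a)** Condition on the later steps and on a pilot sample for which Lemma 5 holds. Apply Lemma 2 with $\nu=\nu_{\hat\chi}$, $y=z/p_{\hat\chi}$, $b=1$, $D=2d$, $L=8d^2H$ and failure probability $\delta/(2H)$. The matrix and function in that lemma are then $G_{\hat\chi}$ and $\ell_{\hat\chi}$.

Every $g\in\mathcal G(V)$ has the form $\alpha+\alpha'V/B$ with $|\alpha|,|\alpha'|\le B$. For $\xi=(\alpha\phi,\alpha'\phi)$, we have $\langle\xi,y\rangle=gP_\phi/\nu_{\hat\chi}$ and $\sqrt{\lambda D}\,\|\xi\|\le6\sqrt{dH}$. By Cauchy–Schwarz and Lemma 5,

$$\mathbb E_\nu\big[|\langle\xi,y\rangle|\sqrt{\ell_{\hat\chi}}\big]\le\sqrt{2080\,d\,P_\phi g^2}\le23\sqrt{d/H}\,(H+P_\phi g^2).$$

The left side of (8) is thus at most $116\sqrt{d\iota/(Hn)}\,(H+P_\phi g^2)$, where $\iota=O(\Lambda)$. Our choice of $n$ makes the coefficient at most $\kappa$ and ensures $n\ge L\iota$. A union bound over $h$ and Lemma 1 give $\epsilon$-optimality. The cost is at most $H(n_0+n)$.

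**(b)** In Section B.1, replace each lottery state $x$ by two states $(x,0)$ and $(x,1)$. Give $(x,b)$ the features of a lottery state with bit $b$. Give it the weight $\mu(x)$ if the context assigns bit $b$ to $x$, and weight zero otherwise. The features no longer depend on the context, so this is an instance of Model II with the same values.

A Model I planner that knows $\mu$ can answer each Model II query with at most one query of its own. The first bound therefore follows from the proof of Theorem 2(a).

If weights are not returned, make the random partition part of the context. Each query can then be answered with at most one simulator call and one Model I query. The second bound follows from the proof of Theorem 3(a). ∎

## E Auxiliary Lemmas

In the first three statements, $\bar X$ is the average of $n$ independent copies of $X$.

**Bernstein's inequality.** If $\mathrm{Var}(X)\le1$ and $|X-\mathbb EX|\le R$, then $|\bar X-\mathbb EX|\le\sqrt{2\iota/n}+2R\iota/(3n)$ with probability at least $1-2e^{-\iota}$.

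**Chernoff bound.** If $0\le X\le R$, then $\Pr(\bar X\le\mathbb EX/2)\le\exp(-n\,\mathbb EX/(8R))$.

**Matrix Chernoff bound** (Tropp, 2012). If $X$ is a $D\times D$ matrix with $0\preceq X\preceq RI$ and $\mathbb EX=I$, then $\Pr(\bar X\not\preceq2I)\le D(e/4)^{n/R}$.

**Assouad's inequality, combined with Pinsker's** (Tsybakov, 2009, Chapter 2). Let $\theta$ be a uniform sign vector, and let the data have law $\mathbb P_\theta$. Let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ over pairs that differ in one coordinate. Every estimator has expected fraction of wrong signs at least $\frac12-\frac12\sqrt{\overline{\mathrm{KL}}/2}$.

**Fano's inequality** (Tsybakov, 2009, Chapter 2). Let $\theta$ be uniform on $[k]$, and let $\mathbb P_0$ be any law. Every estimator errs with probability at least $1-\big(\frac1k\sum_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)+\log2\big)/\log k$.
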